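\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\hq}{\hat q}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sharp Bounds at the Query Points of Deterministic First Order Methods for Smooth Strongly Convex Optimization via Conjugate Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $L$-smooth and $\mu$-strongly convex function, the Hessian-driven accelerated scheme of Chen and Luo satisfies $f(x_k)-f(x^*)\le(1+\sqrt{\mu/L})^{-k}\cL_0$ at every point $x_k$ where it evaluates the gradient. Here $\cL_0=f(x_0)-f(x^*)+\frac\mu2\nm{x_0-x^*}^2$ is the initial value of their Lyapunov function. We determine how far this bound can be improved by deterministic first order methods that are given only $\mu$, $L$ and $x_0$. For $1\le c\le2$, the exponent can be multiplied by $c$ at the price of a prefactor $1+(c-1)^2$, and this prefactor is optimal as $\mu/L\to0$. This law follows from a criterion that is exact for every condition number. A sequence of bounds whose one-step decay obeys an explicit restriction can be guaranteed at all query points if and only if it passes a scalar test. In that case the same scheme attains it, with two prescribed step sizes and a different initialization. The lower bound uses functions of one variable. The upper bound holds in any Hilbert space and rests on a Lyapunov function that contains a convex conjugate.
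\end{abstract}

\section{Introduction}
Let $V\ne\{0\}$ be a real Hilbert space with inner product $(\cdot,\cdot)$, identified with its dual. Our subject is the problem
\begin{equation}\label{eq:min}
\min_{x\in V}f(x),\qquad f\in\mathcal S^1_{\mu,L},
\end{equation}
where $\mathcal S^1_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient and $0<\mu<L$. The minimizer is $x^*$, and throughout
\[
q=\mu/L,\qquad \hq=q/(1-q).
\]

\citet{CL21} analyze accelerated methods for \eqref{eq:min} through the function $\cL(x,v,\gamma)=f(x)-f(x^*)+\frac\gamma2\nm{v-x^*}^2$, which is a strong Lyapunov function of their Hessian-driven Nesterov accelerated gradient (HNAG) flow. Fix $\gamma_0\ge\mu$, take $v_0=x_0$, and put
\begin{equation}\label{eq:L0}
\cL_0=f(x_0)-f(x^*)+\frac{\gamma_0}2\nm{x_0-x^*}^2 .
\end{equation}
Applied to a smooth objective, their Theorem 8.2 shows that a Gauss--Seidel discretization of the flow satisfies
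\begin{equation}\label{eq:CL}
f(x_k)-f(x^*)\le\rho_k\cL_0,\qquad \rho_0=1,\quad
\frac{\rho_k}{\rho_{k+1}}=1+\sqrt{\frac{\mu+(\gamma_0-\mu)\rho_k}{L}} .
\end{equation}
For $\gamma_0=\mu$ we have $\rho_k=(1+\sqrt q)^{-k}$, and the discretization reads
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
x_k&=y_{k-1}+\beta_k(v_{k-1}-y_{k-1}),\\
y_k&=x_k-\nabla f(x_k)/L,\\
v_k&=v_{k-1}+\delta_k\big(x_k-v_{k-1}-\nabla f(x_k)/\mu\big),
\end{aligned}
\right.
\end{equation}
with $\beta_k=\delta_k=\sqrt q/(1+\sqrt q)$.

The bound \eqref{eq:CL} needs no horizon, has prefactor one, and covers every point at which the gradient is evaluated. Its exponent, however, is only about half of the best asymptotic one. The factor $(1-\sqrt q)^{2}$ per step is reached by the triple momentum method \citep{VFL18}, by the information-theoretic exact method (ITEM) of \citet{TD23}, and by the scheme HNAG$^+$ of \citet{CX25}. In high dimension it cannot be improved \citep{DT22}. These results do not say which bounds of the form \eqref{eq:CL} are possible.

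To state the question, we let a \emph{deterministic method} be any rule that is given $\mu$, $L$, $\gamma_0$ and $x_0$, and chooses the query point $x_k$ as a function of the values $f(x_i)$ and gradients $\nabla f(x_i)$, $i<k$. It may have unlimited memory and need not stay in the span of the gradients. It is not told $f(x^*)$ or $\nm{x_0-x^*}$. A positive sequence $\{\eps_k\}_{k\ge1}$ is \emph{attainable} if some deterministic method satisfies
\begin{equation}\label{eq:attain}
f(x_k)-f(x^*)\le\eps_k\cL_0\qquad\forall\,k\ge1,\ f\in\mathcal S^1_{\mu,L},\ x_0\in V .
\end{equation}
We call the sequence \emph{regular} if
\begin{equation}\label{eq:regular}
\frac{\eps_k}{\eps_{k+1}}\le\left(1+\sqrt{\frac\mu L+\frac{(\gamma_0-\mu)\eps_k}{4L}}\right)^2\qquad\forall\,k\ge1 .
\end{equation}
The sequence $\{\rho_k\}$ is regular, and so is $C(1+\sqrt q)^{-ck}$ for all $C>0$ and $c\le2$.

In this paper we decide attainability for every regular sequence, every $0<\mu<L$ and every $\gamma_0\ge\mu$ (Theorem~\ref{thm:main}). The criterion is an explicit scalar test that does not depend on $V$. Whenever it holds, the scheme \eqref{eq:scheme} attains the sequence, with $v_0=x_0-\nabla f(x_0)/\mu$ and coefficients $(\beta_k,\delta_k)$ fixed in advance. So for regular bounds, adaptivity, function values and additional memory bring no gain over \eqref{eq:scheme}, even on the real line.

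For $\gamma_0=\mu$ and geometric sequences the test can be solved to leading order. Let $C^*(c,q)$ be the infimum of all $C$ for which $C(1+\sqrt q)^{-ck}$ is attainable. Theorem~\ref{thm:law} gives
\begin{equation}\label{eq:law}
1+(c-1)^2-K\sqrt q\,\log\frac eq\ \le\ C^*(c,q)\ \le\ 1+(c-1)^2,\qquad1\le c\le2,
\end{equation}
with an absolute constant $K$. At one end of this curve, the exponent in \eqref{eq:CL} is asymptotically the largest one compatible with prefactor one. At the other end, $2(1-\sqrt q)^{2k}$ is attainable, and the constant $2$ is optimal as $q\to0$. \citet[Theorem 8.1]{CL21} also prove the bound $(1+\sqrt{2q})^{-k}\cL_0$ at points that are not queried. We show that in infinite dimension this exponent too is asymptotically the largest one with prefactor one, among all deterministic outputs.

The proof of the criterion has three steps.
\begin{itemize}
\item We run the method on $\frac\mu2\nm{x-e}^2$ and raise the curvature to $L$ beyond the points already visited. Raising it immediately limits the length of the next step. Raising it further away demands that enough distance has been covered. Together these give the test.
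\item We attach to each stage of the test a Lyapunov function $\cE$. It contains a primal term at $y_k$, a squared distance, and a conjugate term at $v_k$.
\item We show that $\cE$ does not increase along \eqref{eq:scheme}, and that it bounds $f(x_k)-f(x^*)$ with exactly the constant allowed by the test. This works up to a largest step size. Regularity ensures that once this step size is reached, it suffices for all later bounds.
\end{itemize}

The closest earlier results are those of \citet{DT22} and \citet{TD23}. They identify the minimax value of the distance from an output to $x^*$, relative to the initial distance, and they impose nothing on the query points. Our largest step size obeys the recursion of ITEM. Exact results for other criteria are given by \citet{Dro17}, \citet{GJP26} and \citet{VGGT26}, again for one output at a time. \citet{PS26} determine the exact asymptotic rate of Nesterov's method, and \citet{WZLO26} prove upper bounds at the query points of accelerated methods.

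Our hard functions are strongly convex, one-sided versions of the Huber function of \citet{DT14}. The idea of punishing an overshoot with such a function comes from work on horizon-free step sizes for gradient descent \citep{KS24,TFZH26}; see also \citet{VG26} for limits on horizon-free gradient norm bounds. What we add is a lower bound for all deterministic methods on $\mathcal S^1_{\mu,L}$, together with a method that matches it exactly on regular sequences.

The paper is arranged as follows. Section~\ref{sec:conj} collects the inequalities on convex functions that we need, and Section~\ref{sec:test} derives the test. Section~\ref{sec:lyap} constructs the Lyapunov function, from which Section~\ref{sec:method} obtains the method and the criterion. Linear rates are treated in Section~\ref{sec:rates}, and Section~\ref{sec:end} contains some concluding remarks.

\section{Conjugate Bounds on Strongly Convex Functions}\label{sec:conj}
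In this section and in Section~\ref{sec:lyap} we translate so that $x^*=0$ and $f(x^*)=0$. Following \citet{BLS15}, we associate with $x\in V$ a short and a long gradient step,
\[
y(x)=x-\nabla f(x)/L,\qquad z(x)=x-\nabla f(x)/\mu,\qquad\text{so that}\quad y(x)=(1-q)x+qz(x).
\]
Let $\varphi=f/\mu-\frac12\nm{\cdot}^2$, let $\varphi^*$ be its convex conjugate, and define the extended-value functions
\begin{equation}\label{eq:SF}
S(v)=(1-q)\varphi^*(-v)-\frac q2\nm v^2,\qquad F(y)=\sup_{v\in V}\{-(y,v)-S(v)\}.
\end{equation}
Removing the curvature on both the primal and the dual side is the device behind smooth strongly convex interpolation \citep{THG17}. It is also used by \citet{CX25}.

\begin{lem}\label{lem:conj}
The function $S$ is convex, $S\ge0$, $F\ge0$, and
\begin{equation}\label{eq:FY}
F(y)+S(v)+(y,v)\ge0\qquad\forall\,y,v\in V .
\end{equation}
For $(y,v)=(y(x),z(x))$, all terms in \eqref{eq:FY} are finite and equality holds. Moreover, with $z=z(x)$,
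\begin{equation}\label{eq:fid}
\frac2Lf(x)=q\nm{x-z}^2-\hq\nm z^2-2\hq\,S(z).
\end{equation}
\end{lem}
\begin{proof}
Both $\varphi$ and $\frac1{2\hq}\nm\cdot^2-\varphi$ are convex. Hence $\varphi^*$ is $\hq$-strongly convex \citep[Theorem 18.15]{BC17}, and $S$ is convex. Since $\nabla\varphi(x)=-z$, we have $\varphi^*(-z)=-(z,x)-\varphi(x)$, which is \eqref{eq:fid} after rearrangement. We also have $x\in\partial\varphi^*(-z)$, so that
\[
-y(x)=-(1-q)x-qz\in\partial S(z).
\]
Inequality \eqref{eq:FY} is the definition of $F$, and the last inclusion gives the case of equality. Taking $x=0$ shows that $S(0)=0$ and $0\in\partial S(0)$. Thus $S\ge0$, and $v=0$ in \eqref{eq:FY} gives $F\ge0$.
\end{proof}

\section{A One-Dimensional Test}\label{sec:test}
\subsection{Hard functions}
Put
\[
b=\gamma_0/\mu\ge1,\qquad A=\sqrt{1+b},\qquad d=b-\frac1{1-q},
\]
and introduce the quadratic polynomial
\begin{equation}\label{eq:N}
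N(r)=1-\frac{r^2}{1-q}+b(1-r)^2=A^2-2br+dr^2 .
\end{equation}
It is strictly decreasing on $[0,1-q]$, and it is positive there because $N(1-q)=q+bq^2$.

Fix a unit vector $e\in V$. Write $x=(1-t)e+x^\perp$ with $x^\perp\perp e$, and let $x_0=0$. Define
\[
\bar f(x)=\frac\mu2\nm{x-e}^2,\qquad
f_r(x)=\bar f(x)+\frac{L-\mu}2\Big(\frac r{1-q}-t\Big)_+^2,\qquad0\le r\le1-q .
\]
All these functions belong to $\mathcal S^1_{\mu,L}$. Where $t\ge r/(1-q)$, the functions $f_r$ and $\bar f$ have the same value and gradient. Where $t\le r/(1-q)$,
\begin{equation}\label{eq:wall}
f_r(x)=\frac L2(t-r)^2+\frac\mu2\,\frac{r^2}{1-q}+\frac\mu2\nm{x^\perp}^2 .
\end{equation}
So the minimizer of $f_r$ is $x^*=(1-r)e$, and
\begin{equation}\label{eq:frdata}
f_r(x^*)=\frac\mu2\,\frac{r^2}{1-q},\qquad \cL_0=\frac\mu2N(r).
\end{equation}

\subsection{A necessary condition}
Given a positive sequence $\{\eps_k\}$, set $w_0=1$, $u_0=1-q$, and for $k\ge1$
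\begin{equation}\label{eq:rec}
w_k=\Big(u_{k-1}-\sqrt{q\,\eps_kN(u_{k-1})}\Big)_+,\qquad u_k=(1-q)w_k .
\end{equation}
Both sequences are nonincreasing. We say that $\{\eps_k\}$ \emph{passes the test at step $k$} if
\begin{equation}\label{eq:test}
w_k^2\le\eps_kN(r)+\frac{r^2}{1-q}\qquad\forall\,r\in[0,u_{k-1}].
\end{equation}

\begin{thm}\label{thm:nec}
Every attainable sequence, regular or not, passes the test at every step.
\end{thm}
\begin{proof}
Run a method that satisfies \eqref{eq:attain} on $\bar f$, and let $t_k=1-(x_k,e)$. If $w_k=0$, then \eqref{eq:test} is trivial. For the indices with $w_k>0$ we prove \eqref{eq:test} together with $t_k\ge w_k$ by induction, starting from $t_0=w_0=1$.

Let $k\ge1$, $w_k>0$ and $r\in[0,u_{k-1}]$. For $i<k$ we have $t_i\ge w_i\ge w_{k-1}\ge r/(1-q)$. The method therefore receives the same answers from $f_r$ as from $\bar f$ at $x_0,\dots,x_{k-1}$, and it produces the same point $x_k$.

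First take $r=u_{k-1}$. If $t_k<w_k$, then $t_k<r$, and \eqref{eq:wall}--\eqref{eq:rec} give
\[
f_r(x_k)-f_r(x^*)>\frac L2(r-w_k)^2=\frac\mu2\eps_kN(r)=\eps_k\cL_0,
\]
which is impossible. Hence $t_k\ge w_k$. For general $r\in[0,u_{k-1}]$ we use $f_r\ge\bar f$ to get
\[
\frac\mu2\Big(w_k^2-\frac{r^2}{1-q}\Big)\le f_r(x_k)-f_r(x^*)\le\frac\mu2\eps_kN(r).
\]
This is \eqref{eq:test}.
\end{proof}

\section{Conjugate Lyapunov Functions}\label{sec:lyap}
We now build a Lyapunov function in which the variable $u$ of \eqref{eq:rec} plays the role of the time scaling factor. The scalar estimates come first.

\subsection{Parameters and admissible steps}
For $u\in(0,1-q]$ define
\begin{equation}\label{eq:par}
a=\frac Au,\quad\omega=\frac{\sqrt{N(u)}}u,\quad B=a+\omega,\quad T=B^2-d,\quad\Lambda=2B\omega,\quad\Gamma=T-\Lambda .
\end{equation}
Then $0<\omega<a$, and $a$, $\omega$ and $B$ are strictly decreasing functions of $u$. From $\omega^2=a^2-2b/u+d$ we obtain
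\begin{equation}\label{eq:parid}
T=2aB-\frac{2b}u,\qquad \Gamma=\frac{2b}u-2d,\qquad T>\Gamma\ge\frac2{1-q}.
\end{equation}

Let $\hat\theta(u)$ be the positive root of
\begin{equation}\label{eq:that}
(1-q)T\theta^2=4q(1-B\theta).
\end{equation}
For a step $\theta\in(0,\hat\theta(u)]$ we abbreviate
\[
\beta=\theta\omega,\qquad\zeta=\theta B,\qquad\tau=\theta^2T/2,\qquad n=\hq+\beta,\qquad w=(1-\beta)u .
\]
The restriction $\theta\le\hat\theta(u)$ means $\tau\le2\hq(1-\zeta)$. It implies $0<2\beta<\zeta<1$ and $w>0$. We call $\theta\in(0,\hat\theta(u)]$ \emph{admissible at $u$} if
\begin{equation}\label{eq:H}
H(r):=\theta^2N(r)+\hq r^2-qw^2\ge0\qquad\forall\,r\in[0,u].
\end{equation}
For $u=u_{k-1}$ and $\theta=\sqrt{q\eps_k}$, this is the test \eqref{eq:test} multiplied by $q$.

Substituting $r=u(1-t)$ and comparing coefficients gives two expressions for $H$:
\begin{align}
H(r)/u^2&=h_0-2h_1t+h_2t^2\label{eq:H1}\\
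&=(1-q)\Big(n-\frac{\zeta t}{1-q}\Big)^2-\hq(1-\zeta)^2t^2+2\big(\tau-\hq(1-\zeta)\big)\,t(1-t),\label{eq:H2}
\end{align}
where
\[
h_0=(1-q)n^2,\qquad h_1=\hq-\frac{\theta^2\Gamma}2=\hq-\tau+\zeta\beta,\qquad h_2=\hq+\theta^2d=\hq+\zeta^2-2\tau .
\]
Note that $h_2-h_1=\theta^2b/u>0$.

\begin{lem}\label{lem:adm}
The step $\hat\theta(u)$ is admissible at $u$. Every admissible step satisfies
\begin{equation}\label{eq:taulow}
\tau\ge\hq(1-\zeta).
\end{equation}
\end{lem}
\begin{proof}
Put $m=(1-q)n=q+(1-q)\beta$. Let first $\theta=\hat\theta(u)$, so that $\tau=2\hq(1-\zeta)$. By \eqref{eq:parid} we have $\tau\le\zeta(\zeta-\beta)$. This inequality and $2\beta\le\zeta$ can be written as
\begin{equation}\label{eq:two}
q(1-\zeta)(2-\zeta)\le\zeta(\zeta-m),\qquad 2m\le\zeta+q(2-\zeta).
\end{equation}
Adding $1-\zeta$ times the second to the first gives $m\le\zeta/(2-\zeta)\le\zeta$. Formula \eqref{eq:H2} becomes
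\[
(1-q)H(r)/u^2=(m-\zeta t)^2+q(1-\zeta)\,t\,\big(2-(3-\zeta)t\big).
\]
Let $t\in[0,1]$. If $(3-\zeta)t\le2$, both terms are nonnegative. Otherwise the first inequality in \eqref{eq:two} bounds the right hand side from below by
\[
(m-\zeta t)^2+\frac{\zeta(\zeta-m)}{2-\zeta}\,t\,\big(2-(3-\zeta)t\big)
=m^2(1-t)^2+(\zeta-m)\Big(\frac\zeta{2-\zeta}-m\Big)t(2-t)\ge0 .
\]

Now let $\theta$ be any admissible step. From $H(0)\ge0$ we get $\zeta-\beta=\theta a\ge\sqrt q(1-\beta)>q(1-\beta)$, that is, $m<\zeta$. At $t=m/\zeta\in(0,1)$ the first term of \eqref{eq:H2} vanishes and the second is negative. The third must then be positive, which proves \eqref{eq:taulow}.
\end{proof}

\subsection{Update of parameters}
Given an admissible step, set $u_+=(1-q)w$. The subscript $+$ marks the quantities \eqref{eq:par} evaluated at $u_+$. Define
\begin{equation}\label{eq:delta}
D=B_+-B>0,\qquad\chi=\frac{qT_+-D^2}{2\omega_+},\qquad\delta=\frac{D+\chi-qa_+}{\omega_+}.
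\end{equation}
By \eqref{eq:par} and \eqref{eq:parid},
\begin{equation}\label{eq:Tplus}
T_+=T+2BD+D^2,\qquad T_+u_+=Tu+2AD .
\end{equation}

\begin{lem}\label{lem:upd}
For every admissible step, $\chi\ge0$ and $0<\delta<1$. If $\theta=\hat\theta(u)$, then
\begin{equation}\label{eq:full}
D^2=qT_+,\qquad T_+=\frac{4q}{(1-q)^2\theta^2},\qquad
\frac1{\hat\theta(u_+)}\ge\frac1\theta+\sqrt{\frac q{\theta^2}+\frac{b-1}4}.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:Tplus}, $D$ is a root of the convex quadratic
\[
\Psi(X)=(1-q)(1-\beta)(T+2BX+X^2)-T-2aX .
\]
As $\Psi(0)<0$, it is the only positive root. Let $D_0=\theta T/(2(1-\zeta))$. Then $T+2BD_0=T/(1-\zeta)$ and $T+2aD_0=(1-\beta)T/(1-\zeta)$, so
\[
\Psi(D_0)=\frac{(1-q)(1-\beta)T}{2(1-\zeta)^2}\big(\tau-2\hq(1-\zeta)\big)\le0 .
\]
Hence $D\ge D_0$, with equality when $\theta=\hat\theta(u)$.

Put $\bar\omega=\omega(1-\zeta)/(1-\beta)$, so that $0<\bar\omega<\omega<\omega_+$. Using $qT_+-D^2=T+2BD-(1-q)T_+$ and $\Psi(D)=0$, we find
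\[
2(1-\beta)\omega_+\chi=(1-\beta)(T+2BD)-T-2aD=2\omega(1-\zeta)(D-D_0).
\]
Thus $\chi=\bar\omega(D-D_0)/\omega_+\ge0$. Next, $(1-q)a_+=a/(1-\beta)$ gives $D-qa_+=\omega_+-\bar\omega$. Therefore $\delta\omega_+=\omega_+-\bar\omega+\chi>0$, and
\[
1-\delta=\frac{\bar\omega}{\omega_+^2}(\omega_+-D+D_0)=\frac{\bar\omega}{\omega_+^2}(\bar\omega+D_0-qa_+).
\]
This is positive, because \eqref{eq:taulow} yields
\[
\theta D_0=\frac\tau{1-\zeta}\ge\hq>\hq\,\frac{\zeta-\beta}{1-\beta}=\theta qa_+ .
\]

Finally let $\theta=\hat\theta(u)$. Then $\chi=0$ and $(1-q)T_+=T+2BD_0=T/(1-\zeta)=4\hq/\theta^2$. These are the two identities in \eqref{eq:full}. Solving \eqref{eq:that} at $u_+$ for the reciprocal of the step gives
\[
\frac1{\hat\theta(u_+)}=\frac{B_+}2+\sqrt{\frac{B_+^2}4+\frac1{(1-q)\theta^2}}\ge\frac1\theta+\frac{B_+}2 .
\]
By \eqref{eq:parid}, $T_+-4q/\theta^2=q(2-q)T_+\ge\hq$. Hence $B_+^2=T_++b-1-\hq\ge4q/\theta^2+b-1$, and the last claim follows.
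\end{proof}

\subsection{The Lyapunov function}
With the coefficients \eqref{eq:par} and the functions \eqref{eq:SF}, we define
\begin{equation}\label{eq:E}
\cE(y,v,u)=T\,F(y)+\Lambda\,S(v)+\nm{ay+\omega v}^2 .
\end{equation}
The first and last terms are of the type used for ITEM by \citet{TD23}. Conjugates evaluated at averaged gradients occur in the primal-dual analysis of acceleration by \citet{LZ18}. Here the middle term serves to make the estimates exact for steps below $\hat\theta(u)$, and to control the unshifted gap $f(x)-f(x^*)$.

Write $y=v+up$ with $p\in V$, and let
\[
\cN=A^2\nm p^2+2b(p,v)+d\nm v^2
\]
be the quadratic form associated with $N$. We have $ay+\omega v=Ap+Bv$, and by \eqref{eq:par} and \eqref{eq:parid},
\begin{equation}\label{eq:square}
\nm{Ap+Bv}^2=\cN+T(v+up,v).
\end{equation}
Consequently
\begin{equation}\label{eq:E2}
\cE(y,v,u)=\cN+T\big(F(y)+(y,v)\big)+\Lambda S(v).
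\end{equation}

\begin{lem}\label{lem:init}
We have $\cE(y(x_0),z(x_0),1-q)\le2\cL_0/\mu$.
\end{lem}
\begin{proof}
Here $v=z(x_0)$ and $p=x_0-v$. Equality holds in \eqref{eq:FY}, so $\cE=\cN-\Gamma S(v)$. On the other hand, \eqref{eq:fid} gives
\[
\frac2\mu\cL_0=\nm p^2-\frac{\nm v^2}{1-q}-\frac{2S(v)}{1-q}+b\nm{p+v}^2=\cN-\frac{2S(v)}{1-q}.
\]
The claim follows from $S\ge0$ and \eqref{eq:parid}.
\end{proof}

For the next two lemmas, assume that $\cE=\cE(y,v,u)$ is finite and that $\theta$ is admissible at $u$. One step of \eqref{eq:scheme} is
\begin{equation}\label{eq:step}
x=y+\beta(v-y)=v+wp,\qquad y_+=y(x),\qquad v_+=v+\delta\xi,\qquad\xi:=z-v,
\end{equation}
where $z=z(x)$. Applying \eqref{eq:FY} to the pair $(y,z)$ gives
\begin{equation}\label{eq:cut}
F(y)+(y,v)\ge-S(z)-(y,\xi).
\end{equation}

\subsection{The optimality gap at the query point}
\begin{lem}\label{lem:gap}
The point $x$ in \eqref{eq:step} satisfies $\frac2Lf(x)\le\theta^2\cE$.
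\end{lem}
\begin{proof}
Besides \eqref{eq:cut}, Lemma~\ref{lem:conj} gives $F(y)+(y,v)\ge-S(v)$ and $F(y)+(y,v)\ge(y,v)$. We insert these three bounds into $\theta^2$ times \eqref{eq:E2}, with respective weights $2\lambda_1$, $\lambda_2$, $\lambda_3$ such that
\begin{equation}\label{eq:weights}
2\lambda_1+\lambda_2+\lambda_3=\theta^2T,\qquad0\le\lambda_1\le\hq,\qquad0\le\lambda_2\le\theta^2\Lambda,\qquad\lambda_3\ge0 .
\end{equation}
Subtract \eqref{eq:fid}. The coefficients of $S(v)$ and $S(z)$ are nonnegative, and dropping these terms leaves
\[
\theta^2\cE-\frac2Lf(x)\ge Q:=\theta^2\cN+\lambda_3(y,v)-2\lambda_1(y,\xi)-q\nm{wp-\xi}^2+\hq\nm{v+\xi}^2 .
\]
Now $Q$ is a quadratic form in $(p,v,\xi)$ with scalar coefficients, so it suffices to prove $Q\ge0$ when these are real numbers. By homogeneity and continuity we may take $p=-1$ and $v=u(1-t)$ with $t\in\mathbb R$. Then $y=-ut$ and
\[
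Q=H(v)-\lambda_3u^2t(1-t)+2u\xi\big(qn-(\hq-\lambda_1)t\big)+q\hq\,\xi^2 .
\]
Minimizing over $\xi$ and using \eqref{eq:H1}, we get
\begin{equation}\label{eq:Qlow}
\frac Q{u^2}\ge h_0-2h_1t+h_2t^2-\lambda_3t(1-t)-h_0\Big(1-\frac{\hq-\lambda_1}{qn}\,t\Big)^2 .
\end{equation}

If $h_1\le0$, take $\lambda_1=\hq$, $\lambda_2=\theta^2\Lambda$ and $\lambda_3=-2h_1$. Then \eqref{eq:weights} holds. The right hand side of \eqref{eq:Qlow} equals $(h_2-2h_1)t^2$, which is nonnegative because $h_2>h_1\ge2h_1$.

If $h_1>0$, take $\lambda_1=\hq(1-h_1/n)$, $\lambda_2=2(\tau-\lambda_1)$ and $\lambda_3=0$. Since $n>\hq$, we have $\hq>\lambda_1>\hq-h_1=\theta^2\Gamma/2>0$, and in particular $\lambda_2\le\theta^2\Lambda$. By \eqref{eq:taulow},
\[
\tau-\lambda_1=\frac\beta n\big(\tau-\hq(1-\zeta)\big)\ge0 .
\]
So \eqref{eq:weights} holds again. The right hand side of \eqref{eq:Qlow} now equals $(h_2-h_1^2/h_0)t^2$. It is nonnegative, because \eqref{eq:H} at $t=h_1/h_2\in(0,1)$ states that $h_0h_2\ge h_1^2$.
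\end{proof}

\subsection{Difference of Lyapunov functions}
\begin{lem}\label{lem:decay}
The step \eqref{eq:step} satisfies $\cE_+:=\cE(y_+,v_+,u_+)\le\cE$.
\end{lem}
\begin{proof}
Let $\bar y=v+u_+p$ and $\nu=D+\chi=qa_++\delta\omega_+$. Then
\[
y_+=(1-q)x+qz=\bar y+q\xi,\qquad a_+y_++\omega_+v_+=Ap+B_+v+\nu\xi .
\]
By Lemmas~\ref{lem:conj} and~\ref{lem:upd}, $F(y_+)=-S(z)-(y_+,z)$ and $S(v_+)\le(1-\delta)S(v)+\delta S(z)$. We also have $(y_+,z)=(\bar y,v)+q(\xi,v)+(\xi,y_+)$. Using \eqref{eq:square} at $u_+$, we obtain
\[
\begin{split}
\cE_+\le{}&\cN+\big(\xi,\,2\nu(Ap+B_+v)-qT_+v-T_+y_+\big)+\nu^2\nm\xi^2\\
&+(\delta\Lambda_+-T_+)S(z)+(1-\delta)\Lambda_+S(v).
\end{split}
\]
From \eqref{eq:E2} and \eqref{eq:cut},
\[
-\cE\le-\cN+T(\xi,y)+TS(z)-\Lambda S(v).
\]
Finally, with $\lambda=2a_+\chi\ge0$, inequality \eqref{eq:FY} for the pair $(y_+,v)$ gives
\[
0\le\lambda\big(S(v)-S(z)-(\xi,y_+)\big).
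\]
The sum of the three inequalities is
\[
\cE_+-\cE\le(\xi,I_1)+I_2\nm\xi^2+I_3S(z)+I_4S(v),
\]
where
\begin{align*}
I_1&=2\nu(Ap+B_+v)-qT_+v-(T_++\lambda)\bar y+Ty,&
I_2&=\nu^2-q(T_++\lambda),\\
I_3&=\delta\Lambda_+-T_++T-\lambda,&
I_4&=(1-\delta)\Lambda_+-\Lambda+\lambda .
\end{align*}
We treat the four terms in turn. By \eqref{eq:Tplus}, the coefficient of $p$ in $I_1$ is
\[
2\nu A-(T_+u_+-Tu)-\lambda u_+=2A(\nu-D-\chi)=0 .
\]
Since $T_+-T=2B_+D-D^2$, the coefficient of $v$ is
\begin{equation}\label{eq:vcoef}
2\nu B_+-qT_+-(T_+-T)-\lambda=2\omega_+\chi-qT_++D^2=0 .
\end{equation}
Hence $I_1=0$. Substituting $qT_+=D^2+2\omega_+\chi$ gives
\[
I_2=\chi\,(2D+\chi-2\omega_+-2qa_+)=-\chi\big(\chi+2\omega_+(1-\delta)\big)\le0 .
\]
From $\delta\Lambda_+=2B_+(\nu-qa_+)$, \eqref{eq:vcoef} and \eqref{eq:parid},
\[
I_3=q(T_+-2a_+B_+)=-2qb/u_+\le0 .
\]
Lastly, $I_3+I_4=\Gamma-\Gamma_+=2b/u-2b/u_+$, so $I_4=2b(1/u-1/w)\le0$. As $S\ge0$, the lemma follows.
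\end{proof}

\section{A Family of Optimal HNAG Methods}\label{sec:method}
\subsection{The scheme and its convergence}
The steps of the previous section are summarized in Algorithm~\ref{alg}. It evaluates one gradient per iteration, and its scalar parameters do not depend on $f$.

\begin{algorithm}[H]
\caption{HNAG method with two step sizes for minimizing $f\in\mathcal S^1_{\mu,L}$, $0<\mu<L$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in V$ and $\gamma_0\ge\mu$.
\STATE Set $u_0=1-q$, $y_0=x_0-\nabla f(x_0)/L$ and $v_0=x_0-\nabla f(x_0)/\mu$.
\FOR{$k=1,2,\ldots$}
\STATE Choose a step $\theta_k$ that is admissible at $u_{k-1}$.
\STATE Compute $\beta_k=\theta_k\sqrt{N(u_{k-1})}/u_{k-1}$, $u_k=(1-q)(1-\beta_k)u_{k-1}$, and $\delta_k$ by \eqref{eq:delta}.
\STATE Update $x_k$, $y_k$ and $v_k$ by \eqref{eq:scheme}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:conv}
For any sequence of admissible steps, Algorithm~\ref{alg} satisfies
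\[
f(x_k)-f(x^*)\le\frac{\theta_k^2}q\,\cL_0\qquad\forall\,k\ge1 .
\]
\end{thm}
\begin{proof}
The algorithm commutes with translations, so we may assume $x^*=0$ and $f(x^*)=0$. Lemmas~\ref{lem:init} and~\ref{lem:decay} give $\cE(y_{k-1},v_{k-1},u_{k-1})\le2\cL_0/\mu$. Now apply Lemma~\ref{lem:gap}.
\end{proof}

\subsection{Characterization of attainable bounds}
\begin{thm}\label{thm:main}
Let $0<\mu<L$ and $\gamma_0\ge\mu$, and let $\{\eps_k\}$ be regular in the sense of \eqref{eq:regular}. The following statements are equivalent.
\begin{enumerate}
\item The sequence $\{\eps_k\}$ is attainable by a deterministic method.
\item It passes the test \eqref{eq:test} at every step.
\item The steps $\theta_k=\min\{\sqrt{q\eps_k},\,\hat\theta(u_{k-1})\}$ in Algorithm~\ref{alg} are all admissible, and with these steps the algorithm satisfies \eqref{eq:attain}.
\end{enumerate}
Let $k_*\le\infty$ be the first index $k$ with $\sqrt{q\eps_k}\ge\hat\theta(u_{k-1})$. For these statements to hold, it is enough that the test be passed at the steps $k<k_*$.
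\end{thm}
\begin{proof}
The third statement implies the first, and the first implies the second by Theorem~\ref{thm:nec}. It remains to derive the third from the test at the steps $k<k_*$.

For $k<k_*$ we have $\theta_k=\sqrt{q\eps_k}$. The numbers $u_k$ of Algorithm~\ref{alg} are then positive and coincide with those of \eqref{eq:rec}, so $k_*$ is the same for both sequences. At these steps the test says that $\theta_k$ is admissible.

We claim that $\sqrt{q\eps_k}\ge\hat\theta(u_{k-1})$ for all $k\ge k_*$, where $u_k$ now refers to the algorithm. Consider the increasing function $\Phi(X)=X+\sqrt{qX^2+(b-1)/4}$ of $X>0$. Condition \eqref{eq:regular} is equivalent to $(q\eps_{k+1})^{-1/2}\le\Phi\big((q\eps_k)^{-1/2}\big)$. If the claim holds for $k$, then $\theta_k=\hat\theta(u_{k-1})$, and \eqref{eq:full} gives
\[
(q\eps_{k+1})^{-1/2}\le\Phi\big((q\eps_k)^{-1/2}\big)\le\Phi(1/\theta_k)\le1/\hat\theta(u_k).
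\]
This proves the claim by induction. The steps with $k\ge k_*$ are therefore admissible by Lemma~\ref{lem:adm}. Since $\theta_k^2/q\le\eps_k$ for all $k$, Theorem~\ref{thm:conv} yields \eqref{eq:attain}.
\end{proof}

Some restriction like \eqref{eq:regular} is needed when $\dim V=\infty$. If $\eps_1$ is so large that $w_1=0$, then every continuation of the sequence passes the test. But \citet{DT22} prove that, for every deterministic method and every $k$, some $f\in\mathcal S^1_{\mu,L}$ has $\nm{x_k-x^*}\ge c_q(1-\sqrt q)^k\nm{x_0-x^*}>0$, with $c_q>0$ depending only on $q$. So no attainable sequence is $o\big((1-\sqrt q)^{2k}\big)$.

\subsection{A bound that cannot be improved at any step}
Choosing the smallest admissible step gives the best bound that is compatible with the earlier ones. \citet{TV23} construct step sizes for gradient descent in a similar greedy manner. In our setting the greedy choice recovers the optimal asymptotic rate, although it is defined by functions of one variable.

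\begin{coro}\label{cor:greedy}
Let $0<\mu<L$ and $\gamma_0\ge\mu$. In Algorithm~\ref{alg} let $\theta_k$ be the smallest admissible step, and put $\eps_k^\circ=\theta_k^2/q$. Then $\{\eps_k^\circ\}$ is attainable and $\eps^\circ_{k+1}/\eps^\circ_k\to(1-\sqrt q)^2$. If an attainable sequence, regular or not, satisfies $\eps_k\le\eps_k^\circ$ for all $k\le m$, then $\eps_k=\eps_k^\circ$ for all $k\le m$.
\end{coro}
\begin{proof}
Write $s=\sqrt q$. The set of admissible steps at $u$ is nonempty and closed in $(0,\hat\theta(u)]$. Its smallest element $\theta$ exists and satisfies
\begin{equation}\label{eq:squeeze}
\frac{su}{A+s\sqrt{N(u)}}\le\theta\le\frac{su}{(1+s)\sqrt{N(u)}} .
\end{equation}
Indeed, the left inequality is $H(0)\ge0$. The step on the right has $\theta^2N(u)=qw^2$, so it either is admissible or exceeds $\hat\theta(u)$.

Attainability is Theorem~\ref{thm:conv}. Since $u_k\le(1-q)u_{k-1}$, we have $u_k\to0$ and $N(u_k)\to A^2$. Then \eqref{eq:squeeze} gives $\theta_k/u_{k-1}\to s/((1+s)A)$ and $u_k/u_{k-1}\to(1-q)/(1+s)=1-s$, which proves the limit.

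For the last claim, suppose that $k\le m$ is the first index with $\eps_k<\eps_k^\circ$. The two sequences produce the same $u_{k-1}$ in \eqref{eq:rec}. By Theorem~\ref{thm:nec}, the step $\sqrt{q\eps_k}<\theta_k$ is admissible there, a contradiction.
\end{proof}

\section{Linear Rates and Their Prefactors}\label{sec:rates}
In this section $\gamma_0=\mu$, and we write $s=\sqrt q$. Thus $b=1$, $A=\sqrt2$, $d=-\hq$ and
\[
N(r)=2(1-r)-\hq r^2 .
\]

\subsection{Bounds at the query points}
\begin{thm}\label{thm:law}
Let $0<\mu<L$, $\gamma_0=\mu$ and $1\le c\le2$, and put $C_c=1+(c-1)^2$.
\begin{enumerate}
\item The sequences $C_c(1+\sqrt q)^{-ck}$ and $2(1-\sqrt q)^{2k}$ are attained by Algorithm~\ref{alg}.
\item If $C(1+\sqrt q)^{-ck}$ is attainable by a deterministic method, then $C\ge C_c-K\sqrt q\log(e/q)$, where $K$ is an absolute constant.
\end{enumerate}
\end{thm}
\begin{proof}
For $\eps_k=C(1+s)^{-ck}$, $k\ge0$, put $\eta_k=\sqrt{\eps_k/2}$ and
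\begin{equation}\label{eq:Sigma}
\Sigma_k=s\sum_{i=1}^k\eta_i=\frac{s\,(\eta_0-\eta_k)}{(1+s)^{c/2}-1}.
\end{equation}

\emph{Attainability.} Let $C=C_c$. The sequence is regular, so by Theorem~\ref{thm:main} it suffices to check the test for $k<k_*$. For such $k$, equation \eqref{eq:that} gives $(1-q)T\eps_k\le4$, where $T\ge a^2=2/u_{k-1}^2$. Hence $\eta_k^2\le u_{k-1}^2/(1-q)\le w_{k-1}$. Put $X_k=1-w_k$. Since
\[
N(u_{k-1})=2X_{k-1}+2qw_{k-1}-q(1-q)w_{k-1}^2\ge2X_{k-1},
\]
the recursion \eqref{eq:rec} yields
\[
X_k=X_{k-1}+qw_{k-1}+s\eta_k\sqrt{2N(u_{k-1})}\ge\big(\sqrt{X_{k-1}}+s\eta_k\big)^2 .
\]
So $\sigma:=\sqrt{X_k}\in(0,1)$ satisfies $\sigma\ge\Sigma_k\ge\frac2c(\eta_0-\eta_k)$, where we used $(1+s)^{c/2}\le1+cs/2$. By the Cauchy--Schwarz inequality,
\[
(c-1)\sigma+\sqrt{2-\sigma^2}\le\sqrt{2C_c}=2\eta_0 .
\]
Therefore $2\eta_k\ge2\eta_0-c\sigma\ge\sqrt{2-\sigma^2}-\sigma>0$, and squaring gives $\eps_k\ge1-\sqrt{1-w_k^2}$. If $\eps_k\le1$, it follows that
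\[
w_k^2\le2\eps_k-\eps_k^2\le2\eps_k(1-r)+r^2\le\eps_kN(r)+\frac{r^2}{1-q}.
\]
If $\eps_k>1$, the right hand side of \eqref{eq:test} is at least $N(r)+r^2/(1-q)\ge1$. In both cases the test is passed.

For the second sequence take $\theta_k=\hat\theta(u_{k-1})$ for all $k$, and let $B_k$ and $T_k$ be the parameters at $u_k$. We have $T_k\ge B_k^2$ and $B_0\ge\sqrt2/(1-q)$. By \eqref{eq:full}, $B_{k-1}=B_k-s\sqrt{T_k}\le(1-s)B_k$ and
\[
\frac{\theta_k^2}q=\frac4{(1-q)^2T_k}\le\frac{4(1-s)^{2k}}{(1-q)^2B_0^2}\le2(1-s)^{2k}.
\]
Theorem~\ref{thm:conv} completes this part.

\emph{Lower bound.} We may assume that $C\le2$, so $\eta_0\le1$. By enlarging $K$ we may also assume that $s$ is smaller than a fixed absolute constant. All constants below are independent of $c$. Let $u_k$ and $w_k$ be given by \eqref{eq:rec}, and put $\sigma_k=\sqrt{1-u_k}$. We first show that
\begin{equation}\label{eq:siglow}
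\sigma_k\ge\sqrt{1-\eta_k^2}-\eta_k\qquad\forall\,k\ge1 .
\end{equation}
For $\eps_k\ge1$ the right hand side is not positive. For $\eps_k<1$ the claim is equivalent to $u_k^2\le2\eps_k-\eps_k^2$. This is clear if $u_{k-1}<\eps_k$. Otherwise Theorem~\ref{thm:nec} allows us to take $r=\eps_k$ in \eqref{eq:test}, and we get
\[
u_k^2\le(1-q)w_k^2\le2(1-q)\eps_k(1-\eps_k)+\eps_k^2\le2\eps_k-\eps_k^2 .
\]

In the other direction, $\sigma_0=s$, and $N(u_{k-1})\le2\sigma_{k-1}^2$ gives
\begin{equation}\label{eq:sigrec}
\sigma_k^2=1-w_k+qw_k\le\sigma_{k-1}^2+2s\eta_k\sigma_{k-1}+q .
\end{equation}
Using $\sqrt{X^2+q}\le X+q/(2X)$ for $X>0$, we obtain by induction
\begin{equation}\label{eq:sigup}
\sigma_k\le s+\Sigma_k+\sum_{i=1}^k\frac q{2\Sigma_i}.
\end{equation}
By \eqref{eq:sigrec}, $\sigma_1\le2s$, and then \eqref{eq:siglow} gives $\eta_1\ge1/\sqrt2-2s$. In particular $\eta_0\ge1/2$, so $\eta_i\ge\frac12e^{-si}$ and $1/\Sigma_i=O(1+1/(si))$.

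Let $\eta_*=(2-c)/\sqrt{2C_c}\in[0,1/\sqrt2]$, and let $k\ge1$ be the first index with $\eta_k\le\eta_*+s$. Since $\eta_i\le(1+s)^{-i/2}$, we have $k=O(s^{-1}\log(1/s))$. Also $|\eta_k-\eta_*|\le2s$. For $k=1$ this follows from the bound on $\eta_1$, and for $k>1$ from $\eta_k\ge\eta_{k-1}-s$. For this $k$, \eqref{eq:Sigma} and \eqref{eq:sigup} give
\[
c\,\sigma_k\le2(\eta_0-\eta_k)+O\big(s\log(1/s)\big).
\]
Combining this with \eqref{eq:siglow}, we arrive at
\[
\sqrt{2C}=2\eta_0\ge(2-c)\eta_*+c\sqrt{1-\eta_*^2}-O\big(s\log(1/s)\big)=\sqrt{2C_c}-O\big(s\log(1/s)\big).
\]
The last identity holds because $(2-c)^2+c^2=2C_c$. Squaring finishes the proof.
\end{proof}

This proves \eqref{eq:law}. In particular, a bound $(1+\sqrt q)^{-ck}\cL_0$ at all query points forces $c\le1+o(1)$ as $q\to0$. Since $1-s\le(1+s)^{-1}$, the case $c=2$ also shows that the constant in $2(1-\sqrt q)^{2k}$ is asymptotically optimal.

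\subsection{Bounds at points that are not queried}
\citet[Theorem 8.1]{CL21} use a larger step size and obtain $f(y_k)-f(x^*)\le(1+\sqrt{2q})^{-k}\cL_0$ after $k+1$ gradient evaluations. This does not conflict with Theorem~\ref{thm:law}, because $y_k$ is never queried. To limit bounds of this kind we need many dimensions. The following construction adapts the smoothed maximum of affine functions used by \citet{Dro17} and \citet{DT22} to the normalization \eqref{eq:L0}.

\begin{thm}\label{thm:out}
Let $\dim V=\infty$, $0<\mu<L$, $\gamma_0=\mu$ and $k\ge0$. Suppose that a deterministic method queries $x_0=0,x_1,\dots,x_k$ and then returns an arbitrary point $\bar x_k$. Then there is $f\in\mathcal S^1_{\mu,L}$ with $\cL_0>0$ and
\[
f(\bar x_k)-f(x^*)\ge\big(1-(k+2)\sqrt{2\hq}\,\big)\cL_0 .
\]
Consequently, a guarantee $f(\bar x_k)-f(x^*)\le(1+\sqrt q)^{-ck}\cL_0$ for all $k$ and all $f\in\mathcal S^1_{\mu,L}$ requires $c\le\sqrt2+O(q^{1/4})$ as $q\to0$.
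\end{thm}
\begin{proof}
Put $m=k+2$, $\Delta=\sqrt{2/\hq}$ and $x_{k+1}=\bar x_k$. We may assume $\Delta>2m$, since otherwise the bound is trivial. For $j=0,\dots,k+1$, once $x_j$ is known, choose a unit vector $e_j$ orthogonal to $x_0,\dots,x_j$ and to $e_0,\dots,e_{j-1}$. Define
\[
\psi_j(x)=\max\Big\{-\Delta,\ \max_{i\le j}\big(-i-(e_i,x)\big)\Big\},\qquad
\phi_j(x)=\min_{x'\in V}\Big\{\psi_j(x')+\frac12\nm{x-x'}^2\Big\},
\]
and answer the query $x_j$ with the function $(L-\mu)\phi_j+\frac\mu2\nm\cdot^2\in\mathcal S^1_{\mu,L}$. Let $f$ be this function for $j=k+1$, and write $\phi=\phi_{k+1}$.

We check that $f$ is consistent with all answers. The minimizer $x'$ in the definition of $\phi_j(x_j)$ satisfies $x'-x_j\in\operatorname{conv}\{0,e_0,\dots,e_j\}$. Hence $\psi_j(x')\ge-j-1$, while $(e_i,x')=0$ for $i>j$. It follows that $\psi_{k+1}(x')=\psi_j(x')$. As $\psi_{k+1}\ge\psi_j$, the point $x'$ is also the minimizer for $\phi(x_j)$. So $\phi$ and $\phi_j$ have the same value and the same gradient $x_j-x'$ at $x_j$.

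Let $M=-f(x^*)/(L-\mu)$. The point $\tilde x=\Delta\sum_{j}e_j$ has $\phi(\tilde x)=-\Delta=\min\phi$ and $\frac\hq2\nm{\tilde x}^2=m$. Comparing $x^*$ with $\tilde x$ gives $M\ge\Delta-m$ and $\frac\hq2\nm{x^*}^2\le m$. Moreover $-\frac12\le\phi(0)\le0$ and $\phi(\bar x_k)\ge-(k+1)-\frac12\ge-m$. Therefore $0<\cL_0\le(L-\mu)(M+m)$, and
\[
\frac{f(\bar x_k)-f(x^*)}{\cL_0}\ge\frac{M-m}{M+m}\ge1-\frac{2m}\Delta=1-(k+2)\sqrt{2\hq}.
\]
The last statement follows by choosing $k=\lceil q^{-1/4}\rceil$ and taking logarithms.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
We have characterized the regular bounds, measured against the initial Lyapunov function, that a deterministic first order method can guarantee at all of its query points on $\mathcal S^1_{\mu,L}$. Functions of one variable decide the question, and the Gauss--Seidel form of the HNAG scheme with two step sizes attains every such bound. For $\gamma_0=\mu$ and prefactor one, the two linear rates of \citet{CL21} are both optimal to leading order among deterministic methods. The exponent $\sqrt{\mu/L}$ is the limit at query points, and in infinite dimension $\sqrt{2\mu/L}$ is the limit at arbitrary outputs.

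Several cases are outside our results. For sequences that are not regular, the test is necessary but in general not sufficient. The lower bounds do not cover guarantees in expectation for randomized methods, or methods that are told $f(x^*)$ or $\nm{x_0-x^*}$. They do apply to composite problems, since the nonsmooth part may vanish, but Algorithm~\ref{alg} is analyzed only for smooth objectives.

\end{document}
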